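# How Much Negative Weight Does MaxSAT Resolution Need? A Nearly Tight Trade-off for the Pigeon Hole Problem

Claude

*Autonomous unpublished manuscript*

## Abstract

The virtual rule of Larrosa and Rollon lets a MaxSAT proof borrow weight and return it later. The Pigeon Hole Problem with $m$ holes has polynomial refutations that borrow $m$ units, and only exponential ones that borrow nothing. We determine what happens in between, up to logarithmic factors in the exponent. For integer weights and $0\le k\le m$, the shortest derivation of $(\Box,1)$ that never owes more than $k$ units has length between $2^{\Omega(m/(k+1))}$ and $2^{O((m/(k+1))\log^2 m\,\log^* m)}$. This holds both for hard clauses and for clauses of weight one. In particular, polynomial length requires a loan of $\Omega(m/\log m)$, and quasi-polynomial length is possible exactly when the loan is at least $m/(\log m)^{O(1)}$. On graphs of bounded degree, a loan of $\varepsilon m$ gives polynomial length for every fixed $\varepsilon>0$.

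## 1. Introduction

*MaxSAT proof systems* certify lower bounds by moving weight among clauses. Larrosa and Rollon [1] compared three of them: **Res** has MaxSAT resolution, **ResS** adds the split rule, and **ResSV** further adds the virtual rule, which creates a clause together with a copy of negative weight. They showed that each system is exponentially stronger than the previous one.

Both separations come from the Pigeon Hole Problem, and both rely on a supply of spare weight. In the first, the formula contains an empty clause of weight $m^2+m$. In the second, $\Theta(m^2)$ units are borrowed with the virtual rule. Their analysis of soft probing [1, Section 8.1] lowers the loan to $m$.

The purpose of this paper is to find how much further the loan can be lowered. We call *debt* the largest amount of negative weight present at any moment of a proof. The usual counting argument gives one unit to every hole and then collects one from every pigeon. No pigeon can pay until all the holes have been served. Branching on $r$ pigeons saves $r$ units at a cost exponential in $r$, so one may expect a debt of $m/2$ to be hardly better than none.

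We show that this expectation is wrong. For every $0\le k\le m$, the minimum length $\ell(m,k)$ of a refutation with integer weights and debt at most $k$ satisfies

$$\Omega\!\left(\frac{m}{k+1}\right)\;\le\;\log \ell(m,k)\;\le\;O\!\left(\frac{m}{k+1}\,\log^2 m\,\log^* m\right).$$

The lower bound comes from a simulation by SAT resolution. The upper bound is the main contribution. To our knowledge, no refutation of length $2^{o(m)}$ was known even with debt $m/2$. Table 1 summarizes the picture.

| Allowed debt | Shortest refutation | Source |
|---|---|---|
| $0$ | exponential | [1, 2] |
| $m^\alpha$, for fixed $0<\alpha<1$ | $2^{m^{1-\alpha+o(1)}}$ | this paper |
| $o(m/\log m)$ | superpolynomial | this paper |
| $m/(\log m)^c$, for fixed $c$ | at most quasi-polynomial | this paper |
| $m$ | polynomial | [1] |

*Table 1: Debt and length for the hard and soft Pigeon Hole Problems.*

Sections 2 and 3 introduce the proof systems and the formulas. Section 4 proves the lower bound. Section 5 develops a language for writing **ResS** proofs, and Section 6 uses it for the upper bounds. Section 7 discusses related work and Section 8 concludes.

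## 2. Background

### 2.1 MaxSAT Proof Systems

We follow [1]. A *formula* is a multiset of pairs $(C,w)$, where $C$ is a clause and $w$ is an integer or $\infty$. Input formulas have positive weights. Tautologies and clauses of weight zero are dropped.

For $B=l_1\lor\dots\lor l_q$, the expression $(A\lor\overline B,w)$ abbreviates the $q$ clauses $(A\lor l_1\lor\dots\lor l_{i-1}\lor\overline{l_i},\,w)$. Each inference rule replaces its antecedents by its consequents.

- *Resolution* replaces $(x\lor A,w)$ and $(\overline x\lor B,w)$ by $(A\lor B,w)$, $(x\lor A\lor\overline B,w)$ and $(\overline x\lor B\lor\overline A,w)$. If $w=\infty$, the antecedents also remain.
- *Split* replaces $(A,w)$ by $(A\lor x,w)$ and $(A\lor\overline x,w)$.
- *Virtual* adds $(A,w)$ and $(A,-w)$, with $w$ finite.
- *Merge* replaces $(C,v)$ and $(C,w)$ by $(C,v+w)$. *Unmerge* is its converse, with parts of the same sign.

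The first three rules require $w>0$. **ResSV** has all these rules and **ResS** has all but virtual. Note that a split of finite weight is undone by one resolution.

A *proof* of length $e$ is a sequence $\mathcal F_0;\dots;\mathcal F_e$ of formulas over the input variables, each obtained from the previous one by a rule. The weights in $\mathcal F_e$ must be positive. In this paper, a *refutation* is a proof whose last formula contains the empty clause $\Box$ with weight at least one.

### 2.2 Debt

**Definition 1.** The *debt* of a formula is the sum of $|w|$ over its clauses of negative weight $w$. The debt of a proof is the maximum debt of its formulas.

A proof may borrow and repay many times, on arbitrary clauses. The next lemma shows that a single loan on the empty clause is just as good. It is a quantitative form of an argument in [1, Section 6.3].

**Lemma 1.** Let $\mathcal F$ have $p$ clauses and $n$ variables.

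1. A **ResS** proof of $(\Box,k+1)$ from $\mathcal F\cup\{(\Box,k)\}$ of length $e$ yields a **ResSV** refutation of $\mathcal F$ of debt at most $k$ and length at most $e+2$.
2. A **ResSV** refutation of $\mathcal F$ of debt at most $k$ and length $e$ yields a **ResS** proof from $\mathcal F\cup\{(\Box,k)\}$ that ends with weight at least $k+1$ on $\Box$ and involves $O(p+ne)$ distinct clauses.

**Proof.** For (1), introduce $(\Box,k)$ and $(\Box,-k)$, run the proof, and merge.

For (2), replace every negative clause $(C,-w)$ of $\mathcal F_i$ by $(\overline C,w)$. Add a spare clause $(\Box,k-d_i)$, where $d_i$ is the debt of $\mathcal F_i$. The steps are simulated as follows.

- Steps on positive clauses are copied. Merges and unmerges among negative clauses are done on each clause of $\overline C$.
- For a virtual step, unmerge $(\Box,w)$ from the spare clause and split it into $(C,w)$ and $(\overline C,w)$.
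- For a merge of a positive $(C,v)$ with $(C,-w)$, let $u=\min(v,w)$. Unmerge $(C,u)$ and $(\overline C,u)$, resolve them into $(\Box,u)$, and merge this with the spare clause.

Each simulation involves $O(n)$ clauses. At the end the spare clause is $(\Box,k)$, and the refutation provides one more unit. ∎

## 3. Pigeon Hole Problem and Variations

There is a variable $x_{ij}$ for each pigeon $1\le i\le m+1$ and hole $1\le j\le m$. The *pigeon clauses* are $x_{i1}\lor\dots\lor x_{im}$. The *hole clauses* are $\overline{x_{ij}}\lor\overline{x_{i'j}}$ for $i<i'$. They all have weight $\infty$ in $PHP$ and weight $1$ in $SPHP$. We define

$$SPHP_k=SPHP\cup\{(\Box,k)\}.$$

The formula that separates **ResS** from **Res** in [1] is $SPHP_{m^2+m}$.

For a bipartite graph $H$ between pigeons and holes, $SPHP(H)$ is obtained from $SPHP$ by setting $x_{ij}=0$ whenever $ij$ is not an edge.

We use Haken's theorem [2]: every SAT resolution refutation of the pigeon and hole clauses has $2^{\Omega(m)}$ clauses.

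## 4. Debt and SAT Resolution

We first show that a debt of $k$ can shorten a refutation by at most a $(k+1)$-th root.

**Theorem 1.** Let $\mathcal F$ have $p$ clauses and $n$ variables. If it has a **ResSV** refutation of length $e$ and debt at most $k$, then its clauses have a SAT resolution refutation with at most $(c(p+ne))^{k+1}$ clauses, where $c$ is an absolute constant.

**Proof.** Take the **ResS** proof of Lemma 1(2), and let $N=O(p+ne)$ be its number of distinct clauses. View a clause of weight $w$ as $w$ copies, infinitely many if $w=\infty$. A *selection* from a formula is a set of $k+1$ copies.

We claim that if the disjunction $D$ of a selection from a formula of the proof is not a tautology, then $D$ can be derived from the clauses of $\mathcal F$ by resolution and weakening. We proceed by induction along the proof.

Initially every selection contains a clause of $\mathcal F$, so $D$ follows by weakening. Merge and unmerge do not change the available copies.

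Consider a split or a resolution of weight $w$. Any two of the clauses it creates contain opposite literals. Hence the newly created copies in the selection, if there are any, belong to a single consequent, and there are at most $w$ of them. There are two cases.

1. That consequent contains an antecedent. Replace the new copies by copies of the antecedent. This gives a selection from the previous formula whose disjunction is a subclause of $D$.
2. That consequent is the resolvent $A\lor B$. Replacing the new copies by $x\lor A$, or by $\overline x\lor B$, gives two selections from the previous formula. Their disjunctions satisfy $D_1\subseteq D\lor x$ and $D_2\subseteq D\lor\overline x$. If the variable $x$ occurs in $D$, one of them is a subclause of $D$. Otherwise neither is a tautology and their resolvent is $D$.

The last formula has a selection whose disjunction is $\Box$. There are at most $N^{k+1}$ possible disjunctions, and each is derived at most once, in one step. Finally, weakening can be removed from a SAT refutation without increasing its size. ∎

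**Theorem 2.** Every **ResSV** refutation of $PHP$ or $SPHP$ with debt at most $k$ has length $2^{\Omega(m/(k+1))}$.

**Proof.** Let $e$ be the length. Each pigeon clause is an antecedent of some step, since the formula is satisfiable without it. Thus $e\ge(m+1)/2$, and so $c(p+ne)\le e^{O(1)}$ for $m\ge3$. Theorem 1 and Haken's theorem give $e^{O(k+1)}\ge 2^{\Omega(m)}$. ∎

## 5. Accounts and Transfers

We will describe **ResS** proofs in terms of functions of the truth assignment $X$.

Our *decision trees* have non-negative integers at the leaves and never read a variable twice on a path. The *cost* of a tree is the largest number of answers equal to $1$ on a path. A leaf is determined by the set of variables answered $1$ on the way to it. Therefore a tree of cost $d$ on $n$ variables has at most $(n+1)^d$ leaves.

A tree $T$ defines a formula $\mathcal F_T$. For each leaf with label $w$, it contains $(C,w)$, where $C$ is falsified exactly by the assignments that reach the leaf.

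**Lemma 2.** Let $T_1,\dots,T_4$ have at most $S$ leaves each, with $T_1(X)+T_2(X)=T_3(X)+T_4(X)$ for all $X$. Then $O(S^4)$ steps of **ResS** transform $\mathcal F_{T_1}\cup\mathcal F_{T_2}$ into $\mathcal F_{T_3}\cup\mathcal F_{T_4}$.

**Proof.** The non-empty intersections of four leaves, one from each tree, partition the assignments into at most $S^4$ subcubes. Take each clause of $\mathcal F_{T_1}$ and follow the other three trees in turn, splitting on every variable read that is not yet in the clause. Do the same for $\mathcal F_{T_2}$, and merge equal clauses.

After $O(S^4)$ steps, the clause of each subcube has as its weight the value of $T_1+T_2$ there. The same procedure leads from $\mathcal F_{T_3}\cup\mathcal F_{T_4}$ to the same formula. Append its steps in reverse, undoing splits by resolutions and merges by unmerges. ∎

We regard the current formula as divided into *accounts*. Each account has a *balance*, which is a non-negative integer function of $X$, stored as $\mathcal F_T$ for some tree $T$ computing it. A *transfer* moves an integer amount $\delta(X)$, possibly negative, from one account to another. By Lemma 2, it takes $O(S^4)$ steps if the two old and the two new balances are non-negative and have trees with at most $S$ leaves.

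The formula $SPHP_k$ is already in this form. There is a *bank* with constant balance $k$. Each pigeon or hole clause is an account whose balance is $1$ when the clause is falsified and $0$ otherwise. Its tree reads the variables of the clause until one satisfies it, and has cost at most two. Any other account starts with balance zero. The goal is to raise the bank's balance to $k+1$.

## 6. Short Refutations with Small Debt

If weights could be fractional, we could run the counting argument $g$ times with weight $1/g$ and owe only $m/g$. We will imitate this process with integers.

It is easy to pay one unit per round to each group of $g$ holes. The difficulty is that the pigeons in those holes may belong to $g$ different groups of pigeons, so rounding errors pile up on the receiving side. We therefore route the weight through $O(\log m)$ intermediate stages, in each of which an account suffers only a constant rounding error.

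Throughout this section, $n=m(m+1)$, $L=\lceil\log_2(m+2)\rceil$, and $g\le m$ is a power of two.

### 6.1 Orders and Blocks

Arrange the variables in a matrix whose rows are pigeons and whose columns are holes. Given $X$, a *point* is a cell $(i,j)$ with $x_{ij}=1$. The first point of a column or row is its *leader*. We make no assumption on $X$, so rows and columns may contain any number of points.

For $0\le s\le L$, *order $s$* sorts the cells lexicographically by $(i\bmod 2^s,\ j,\ i)$. Order $0$ goes column by column and order $L$ goes row by row.

**Property 1.** For $s<L$, every interval of order $s$ is the union of at most two intervals of order $s+1$.

**Proof.** Order $s+1$ lists the cells in which the binary digit of $i$ of value $2^s$ is zero, followed by the other cells. Each part appears in order $s$. ∎

We need to cut the points into pieces of about $g$ without counting them from the beginning. We use the deterministic coin tossing of Cole and Vishkin [3]. It is a rule that selects a maximal set of pairwise non-adjacent elements in any list of distinct integers from $\{1,\dots,n\}$. Whether an element is selected depends only on the $O(\log^* n)$ nearest elements on each side, or on all elements of a side that has fewer. The following consequence is standard.

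**Lemma 3.** There is a rule that cuts any such list into consecutive pieces of at least $g$ and fewer than $2g$ elements, and leaves it whole if it has fewer than $g$. The piece of an element is determined by the $O(g\log^* n)$ nearest elements on each side.

**Proof.** For $g=1$ use singletons. To pass from $h$ to $2h$, do nothing if there is only one piece. Otherwise, name each piece by its first element and apply the rule of [3] to the list of pieces.

Start a bundle at the first piece and at every selected piece. Bundles have two or three pieces, except that the first and the last may have one. Join those to their neighbours. Every bundle now has two to five pieces, hence at least $2h$ elements. Cut off runs of $2h$ elements from its left until fewer than $4h$ remain.

This step adds $O(h\log^* n)$ to the radius, and these terms sum to $O(g\log^* n)$. ∎

Apply Lemma 3 to the points in order $s$, numbering the cells from $1$ to $n$. We extend the pieces to a partition of all the cells into intervals, the *blocks of order $s$*. The first block begins at the first cell. Every other block begins at the first point of its piece.

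A block has fewer than $2g$ points, and it has at least $g$ unless it is the only block. Scanning outwards from a cell, a tree of cost $O(g\log^* m)$ finds the block of that cell and all its points.

We also cut the columns, and separately the rows, into fixed *groups* of $g$ consecutive ones, the last possibly smaller. There are at most $2m/g$ groups of each kind.

### 6.2 Marks

There are $L+2$ *stages*. Each has an order and a family of *lists* of points, sorted in that order.

- Stage $0$ uses order $0$. Each column group gives the list of its column leaders.
- Stage $s$, for $1\le s\le L$, uses order $s$. Each block gives the list of its points.
- Stage $L+1$ uses order $L$. Each row group gives the list of its row leaders.

For $0\le t\le g$ we define the set $M_s(t)$ of points *marked* at stage $s$ and time $t$. The $r$-th point of a list is marked if

$$\lfloor rt/g\rfloor>\lfloor (r-1)t/g\rfloor ,$$

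with ceilings instead of floors at stage $0$. Points in no list are always marked at stage $0$ and never marked at stage $L+1$. A mark will record that one unit of weight has crossed the stage through that point. Observe that $M_s(0)$ is empty for $s\ge1$, and that $M_s(g)$ contains every point for $s\le L$.

**Example 1.** Let $g=8$ and $s\ge 1$, and take a list of eight points. Ranks $4,8$ are marked at time $2$, and ranks $3,6,8$ at time $3$. Thus a point can lose its mark, and weight will sometimes move backwards.

The run of ranks $r+1,\dots,r'$ in a list has $\lfloor r't/g\rfloor-\lfloor rt/g\rfloor$ marks, again with ceilings at stage $0$. This gives the following.

**Property 2.** A run of $b$ consecutive points of a list has between $bt/g-1$ and $bt/g+1$ marks at time $t$. If the run begins the list, it has at most $bt/g$ marks when $s\ge1$, and at least $bt/g$ when $s=0$.

Each stage has a clock. To *advance* it from $t-1$ to $t$, we *switch* the cells one at a time, in the order of the stage, from their status in $M_s(t-1)$ to their status in $M_s(t)$. Consequently, the current set of marks $M_s$ agrees with $M_s(\tau_s^+)$ on an initial interval of cells and with $M_s(\tau_s^-)$ on the rest. Here $\tau_s^-=t-1$ and $\tau_s^+=t$ during an advance. At other moments both are equal to the value of the clock.

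**Lemma 4.** Let $B$ be a block of order $s$ with $b$ points, where $0\le s\le L$. At every moment,

$$|B\cap M_s|\ge b\,\tau_s^-/g-2\qquad\text{and}\qquad |B\cap M_{s+1}|\le b\,\tau_{s+1}^+/g+3 .$$

**Proof.** An interval in the order of a stage meets the lists of that stage in runs, and all but the first of these runs begin their lists. Suppose the interval has $b'$ points. By Property 2 and the convention on unlisted points, at time $t$ it has at most $b't/g+1$ marks at any stage other than $0$. It has at least $b't/g-1$ marks at stage $0$. The latter bound also holds at stages $1,\dots,L$ if the interval lies inside one block, since its points then form a single run.

The boundary between switched and unswitched cells of stage $s$ cuts $B$ into at most two intervals, which gives the first inequality. In the order of stage $s+1$, the block $B$ consists of at most two intervals, by Property 1 if $s<L$ and trivially if $s=L$. The boundary of that stage cuts at most one of them, which gives the second inequality. ∎

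### 6.3 The Refutation

**Theorem 3.** For every $0\le k\le m$ there is a **ResS** proof of $(\Box,k+1)$ from $SPHP_k$ of length

$$2^{O\left(\frac{m}{k+1}\log^2 m\,\log^* m\right)} .$$

**Proof.** Suppose first that $k<2(11L+24)$. Consider the tree that reads variables until it has seen $m+1$ ones or none is left. At each leaf it has found two points in one column or an empty row, so we can name a falsified clause. Each clause account in turn transfers one unit to the bank on the leaves that name it. All balances have cost at most $m+3$. The length is $2^{O(m\log m)}$, which is within the bound.

From now on $k\ge 2(11L+24)$. Let $g$ be the least power of two with $g\ge(11L+24)m/k$. Then $g\le m$ and $g=O((m/k)\log m)$.

*Accounts.* We add three kinds of accounts and maintain the following balances.

1. There is an account for each order $s$ and cell $z$. If a block $B$ of order $s$ begins at $z$, the balance is
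$$|B\cap M_s|-|B\cap M_{s+1}|,$$
plus a reserve of $5$ if $z$ is the first cell of the order. If no block begins at $z$, the balance is zero.
2. Each column group has an account with balance
$$2+\mathit{paid}-\#\{\text{its column leaders in }M_0\}.$$
3. Each row group has an account with balance
$$2+\#\{\text{its empty rows}\}+\#\{\text{its points in }M_{L+1}\}-\mathit{collected}.$$

The numbers $\mathit{paid}$ and $\mathit{collected}$ record the group's dealings with the bank and do not depend on $X$. The terms $2$ are also reserves. The total reserve is $R\le 5(L+1)+8m/g$.

*Opening transfers.* Initially the clocks, $\mathit{paid}$ and $\mathit{collected}$ are all zero. So $M_0$ consists of the points that are not column leaders, and the other $M_s$ are empty.

The bank pays the reserves. Each pigeon clause transfers its balance to its row group. Each hole clause $\overline{x_{ij}}\lor\overline{x_{i'j}}$ makes one transfer to each account $(0,z)$. The amount is one if $(i,j)$ is a column leader and $(i',j)$ is a point of the block beginning at $z$, and zero otherwise. A hole clause thus pays at most one unit, and only when it is falsified. The balances are now as stated.

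*Rounds.* Let $t_s(\rho)$ be $\rho-6s$, truncated to the range $[0,g]$. For $\rho=1,\dots,g+6(L+1)$ we do the following.

- The bank pays each group of $h$ columns enough to make $\mathit{paid}=\lceil h\,t_0(\rho)/g\rceil$.
- For $s=0,\dots,L+1$, clock $s$ advances from $t_s(\rho-1)$ to $t_s(\rho)$, if these differ.
- The bank takes from each group of $h$ rows enough to make $\mathit{collected}=\lfloor h\,t_{L+1}(\rho)/g\rfloor$.

Switching a cell at stage $s$ changes its membership in $M_s$ by some $\delta(X)\in\{-1,0,1\}$. The stated balances are maintained by moving $\delta(X)$ from a *payer* to a *payee*. The payer is the cell's block of order $s-1$, or its column group if $s=0$. The payee is its block of order $s$, or its row group if $s=L+1$.

The identity of these accounts depends on $X$, so we go through all of the at most $n^2$ candidate pairs. For each pair we transfer $\delta(X)$ if it is the right pair for $X$, and zero otherwise. For any given $X$ at most one of these transfers is non-zero. Hence every balance always has either its value before the switch or its value after it.

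*No balance is negative.* Consider a block $B$ of order $s$ with $b$ points during round $\rho$. If $t_{s+1}(\rho)=0$, then $M_{s+1}$ is empty. If $t_s(\rho-1)=g$, then $M_s$ contains all points. In both cases the balance is non-negative. Otherwise neither value is truncated, and

$$\tau_s^--\tau_{s+1}^+\ \ge\ t_s(\rho-1)-t_{s+1}(\rho)=5 .$$

Lemma 4 gives $|B\cap M_s|-|B\cap M_{s+1}|\ge 5b/g-5$. This is non-negative if $b\ge g$. If $b<g$, then $B$ is the only block and its reserve covers the deficit.

In a group of $h$ columns, the switched and unswitched leaders form two runs. By Property 2, at most $h\tau_0^+/g+2$ leaders are marked. At all times $\mathit{paid}\ge h\tau_0^+/g$, so the balance is non-negative.

In a group of $h$ rows of which $a$ are non-empty, at least $a\tau_{L+1}^-/g-2$ leaders are marked, for the same reason. The balance is non-negative because

$$(h-a)+a\,\tau_{L+1}^-/g\ \ge\ h\,\tau_{L+1}^-/g\ \ge\ \mathit{collected}.$$

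During round $\rho$, the sum of $\mathit{paid}$ over all groups is at most $m\,t_0(\rho)/g+2m/g$. The sum of $\mathit{collected}$ is at least $m\,t_{L+1}(\rho-1)/g-2m/g$. Since $t_0(\rho)-t_{L+1}(\rho-1)\le 6L+7$ and $g\le m$, the bank holds at least

$$k-R-(6L+11)\frac mg\ \ge\ k-(11L+24)\frac mg\ \ge\ 0 .$$

*Closing transfers.* After the last round every clock equals $g$. The bank has paid $m$ units to the column groups and collected $m+1$ from the row groups. Now $M_{s+1}\subseteq M_s$ for all $s$, and the balances in (1)–(3) are at least their reserves. Returning the reserves leaves the bank with $k+1$, which we store as $(\Box,k+1)$.

*Length.* There are $m^{O(1)}$ transfers. We check that every balance has a tree of cost $O(g\log^* m)$.

- The bank's balance is constant. A group's balance is determined by its leaders, which are found at cost at most $g$.
- For a block account, we first find the block $B$ and its points. This determines $B\cap M_s$ when $s\ge1$.
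- When $s<L$, the fewer than $2g$ points of $B$ form at most two sequences of consecutive points in order $s+1$. They lie in $O(1)$ blocks of that order, and these blocks determine $B\cap M_{s+1}$.
- When $s=0$, we also read the leaders of the column group in which $B$ begins. For a point of $B$ in a later group, all earlier cells of that group lie in $B$. We therefore know the leader of every column meeting $B$ in a point, and its rank in its list. This determines $B\cap M_0$, as well as the balance during the opening transfers. The set $B\cap M_{L+1}$ for $s=L$ is found in the same way, using rows.
- In the middle of a switch, we also find the payer, the payee and $\delta(X)$. This involves $O(1)$ further blocks or groups.
- A clause account needs its own variables and at most one leader and one block.

Every tree thus has at most $(n+1)^{O(g\log^* m)}$ leaves. By Lemma 2, the length is $m^{O(g\log^* m)}$, as claimed. ∎

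Combining the two bounds gives the trade-off announced in the introduction.

**Theorem 4.** For $0\le k\le m$, the shortest **ResSV** refutation of $SPHP$ with debt at most $k$ has length between $2^{\Omega(m/(k+1))}$ and $2^{O((m/(k+1))\log^2m\,\log^*m)}$. The same bounds hold for $PHP$, and for **ResS** proofs of $(\Box,k+1)$ from $SPHP_k$.

**Proof.** Combine Theorems 2 and 3 with Lemma 1(1). For the upper bound on $PHP$, first unmerge one unit from every clause. ∎

The new entries of Table 1 follow by substitution. Theorem 4 also shows that the simulation of Section 4 is close to optimal.

**Corollary 1.** For every $k\le m$, a bound of the form $(c(p+ne))^{\kappa}$ in Theorem 1 can hold for $SPHP$ only if $\kappa=\Omega\big((k+1)/(\log^2m\,\log^*m)\big)$.

**Proof.** Apply the bound to the refutation of Theorem 4 and compare with Haken's theorem. ∎

### 6.4 Graphs of Bounded Degree

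When there are only $O(m)$ variables, the blocks can be fixed in advance. The construction then reaches polynomial length with an arbitrarily small linear debt.

**Theorem 5.** Fix $\Delta$, and let all vertices of $H$ have degree at most $\Delta$. For $0\le k\le m$, the formula $SPHP(H)$ has a **ResSV** refutation of debt at most $k$ and length $m^{O(m/(k+1))}$. In particular, debt $\varepsilon m$ allows polynomial length for every fixed $\varepsilon>0$.

**Proof.** Follow the proof of Theorem 3, keeping only the cells that are edges of $H$. As blocks, take fixed intervals of $g$ cells in each order, the last possibly shorter. Give every block a reserve of $5$.

Lemma 4 uses only that blocks are intervals, so it still holds, and the reserves keep all block balances non-negative. They add up to at most $5(L+1)\lceil\Delta m/g\rceil$. The bank therefore stays non-negative for a suitable $g=O((m/k)\log m)$.

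Each block has at most $g$ cells and each group at most $\Delta g$. Every balance now depends on $O(g)$ variables, so its tree has $2^{O(g)}$ leaves. The length is $m^{O(1)}2^{O(g)}=m^{O(m/k)}$.

If $k=0$ or the required $g$ exceeds $m$, then $k=O(\log m)$. In that case use the first paragraph of the proof of Theorem 3 with complete decision trees, which have $2^{O(m)}$ leaves. ∎

There are graphs of bounded degree for which SAT resolution needs $2^{\Omega(m)}$ clauses [4]. For those, Theorem 1 shows that polynomial length still requires debt $\Omega(m/\log m)$.

## 7. Related Work

### 7.1 Negative Weights and Circular Proofs

The closest work is [1], whose pigeon hole refutations adapt the dual rail refutation of Ignatiev, Morgado and Marques-Silva [5]. With unrestricted weights, **ResSV** on hard formulas is equivalent to circular resolution and to Sherali–Adams [1, 6, 7]. Filmus, Mahajan, Sood and Vinyals [8] study a static system with integer weights in which the Pigeon Hole Problem is easy. Göös et al. [9] show that Sherali–Adams with polynomially bounded coefficients does not simulate resolution. These results concern the size of proofs or of their coefficients. Debt instead measures how much borrowed weight must be outstanding at one time.

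### 7.2 Degree of Falsity

Goerdt [10] and Hirsch and Nikolenko [11] bound the *degree of falsity* of cutting planes proofs, and [11] simulates such proofs by resolution. Recently, Hirsch and Sluch [12] did the same for their system Thr-Res. There, a linear degree of falsity suffices for polynomial refutations of the Pigeon Hole Problem, and the simulation gives lower bounds below $\varepsilon m/\log m$. Theorem 1 is an argument of this kind, in which a threshold is replaced by clauses for its subsets. Theorem 3 addresses the converse question of whether the resulting lower bound can be attained.

### 7.3 Rounding Flows

Three ingredients of Section 6 come from other areas. Imitating a continuous process by rounding its cumulative flows is a technique from discrete load balancing; see Akbari, Berenbrink and Sauerwald [13]. Our sequence of orders is that of radix sort, or of the perfect shuffle [14]. The blocks rest on [3]. The correspondence between decision trees and reversible derivations behind Lemma 2 is also familiar; compare [8, 9]. Our contribution is to combine these so that every intermediate balance is non-negative on all assignments and is determined by few points.

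## 8. Conclusions and Future Work

For the Pigeon Hole Problem with integer weights, the product of the debt plus one and the logarithm of the shortest length is $m$, up to logarithmic factors, throughout the range $0\le k\le m$. The separations of [1] thus survive with much less spare weight than their proofs use. For instance, $\sqrt m$ units already reduce the length from $2^{\Omega(m)}$ to $2^{m^{1/2+o(1)}}$.

We have not closed the logarithmic gap. In particular, the least debt that allows polynomial refutations of $SPHP$ lies between $\Omega(m/\log m)$ and $m$, and we do not know whether it is $o(m)$. It would also be interesting to know which other formulas with short **ResSV** refutations admit a similar exchange between debt and length.

## References

1. J. Larrosa and E. Rollon. Towards a better understanding of (partial weighted) MaxSAT proof systems. *SAT*, 2020. Section numbers refer to the extended arXiv version.
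2. A. Haken. The intractability of resolution. *Theoretical Computer Science* 39, 1985.
3. R. Cole and U. Vishkin. Deterministic coin tossing with applications to optimal parallel list ranking. *Information and Control* 70, 1986.
4. D. Itsykson, V. Oparin, M. Slabodkin and D. Sokolov. Tight lower bounds on the resolution complexity of perfect matching principles. *Fundamenta Informaticae* 145, 2016.
5. A. Ignatiev, A. Morgado and J. Marques-Silva. On tackling the limits of resolution in SAT solving. *SAT*, 2017.
6. A. Atserias and M. Lauria. Circular (yet sound) proofs. *SAT*, 2019.
7. I. Bonacina, M. L. Bonet and J. Levy. Weighted, circular and semi-algebraic proofs. *Journal of Artificial Intelligence Research* 79, 2024.
8. Y. Filmus, M. Mahajan, G. Sood and M. Vinyals. MaxSAT resolution and subcube sums. arXiv:2005.11589, 2020.
9. M. Göös, A. Hollender, S. Jain, G. Maystre, W. Pires, R. Robere and R. Tao. Separations in proof complexity and TFNP. arXiv:2205.02168, 2022.
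10. A. Goerdt. The cutting plane proof system with bounded degree of falsity. *CSL*, 1991.
11. E. A. Hirsch and S. I. Nikolenko. Simulating cutting plane proofs with restricted degree of falsity by resolution. *SAT*, 2005.
12. E. A. Hirsch and D. Sluch. Further simulations between tropical and linear programming. arXiv:2611.24548, 2026.
13. H. Akbari, P. Berenbrink and T. Sauerwald. A simple approach for adapting continuous load balancing processes to a discrete setting. *Distributed Computing* 29, 2016.
14. H. S. Stone. Parallel processing with the perfect shuffle. *IEEE Transactions on Computers* C-20, 1971.
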